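\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{assumption}{Standing assumption}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\calls}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lyapunov Control without Smoothness or Convexity:\\ Convex Rates for All Subanalytic Lipschitz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyapunov control chooses the time step of an optimizer by testing an energy inequality, and gives convergence for any choice of hyperparameters when the objective is smooth. On a nonsmooth objective, the same test can stop gradient descent at a non-critical point. We apply the test to whole runs of frictionless Momentum. For every locally Lipschitz subanalytic function, including the loss of any ReLU network, the iterates of the resulting deterministic optimizer either tend to infinity or converge with finite length to a critical point. Moreover, their values converge with the exponents of the optimal methods of \emph{convex} optimization. After $n$ oracle calls, the gap to the limit value is $o(n^{-1/2})$, and it is $o(n^{-2})$ if the Hessian is Lipschitz near the limit. At a strict minimizer with growth of order $p$, the exponents are those of optimally restarted convex methods. Convergence is linear at sharp strict minimizers and on all piecewise affine functions. The algorithm is given no information on the objective beyond the oracle. The main tool comes from selection theory: near any point, a Lipschitz vector field can play the role that $\theta-\theta^*$ plays for convex functions.
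\end{abstract}

\section{Introduction}\label{intro}

To train a neural network, one minimizes a function $\R$ on $\Rb^N$ which is not convex and, once the network contains a ReLU, not differentiable. One has access to an oracle that returns $\R(\theta)$ and a generalized gradient $g(\theta)$. The two basic optimizers are \textbf{gradient descent (GD)}, which replaces $\theta$ by $\theta-\eta g(\theta)$, and \textbf{Momentum} \cite{Polyak}, which discretizes
\[
\theta'=v,\qquad v'=-\beta v-g(\theta).
\]
The mechanical energy
\[
V(\theta,v)=\R(\theta)+\tfrac12\|v\|^2
\]
is a Lyapunov function of this equation. It is conserved when the friction $\beta$ is zero.

For a general equation with a Lyapunov function $V$, Bensaid, Po\"ette and Turpault \cite{BPT} reduce the time step until
\begin{equation}\label{dissipation}
V(y_{n+1})-V(y_n)\le\lambda\eta_n\dot V(y_n),\qquad 0<\lambda<1 .
\end{equation}
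For GD and $V=\R$, this \textbf{Lyapunov control} is the Armijo rule \cite{Armijo}. Using continuous selections and the \L ojasiewicz inequality, they prove stability and convergence results that hold for all hyperparameters and extend those of \cite{Absil}. Momentum and RMSProp are studied further in \cite{BPT2}.

This theory has two limitations. The first is that it needs smoothness, and the difficulty lies in the rule itself \cite{AslOverton}. Take $\R(a,b)=c|a|+|b|$, an oracle with values $(\pm c,\pm1)$, and the initial point $(1,1)$. Summing \eqref{dissipation} for GD gives $\sum_n\eta_n\le(1+c)/(\lambda(1+c^2))$. For large $c$ this sum is less than $1$, so $b$ never approaches $0$.

The second limitation is speed. Under the \L ojasiewicz inequality $\|\nabla\R\|\ge c|\R-\R(\theta^*)|^{1-\alpha}$ with $\alpha<1/2$, the usual analysis needs $O(\epsilon^{-(1-2\alpha)})$ steps of constant size to reach accuracy $\epsilon$ \cite{AttouchBolte,BPT}. Much more is known when $\R$ is \textbf{convex}. If $\R-\min\R$ grows at least like the distance to the minimizers to the power $1/\alpha$, the optimal dimension-free complexities are
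\begin{equation}\label{convexrates}
\epsilon^{-2(1-\alpha)}\quad\text{for Lipschitz functions},\qquad
\epsilon^{-(1/2-\alpha)}\quad\text{for smooth functions},
\end{equation}
with a logarithm when the exponent vanishes \cite{NN}. Restart schemes reach them, up to logarithms, without knowing $\alpha$ \cite{Roulet,Renegar}.

Without convexity the picture is incomplete. For nonsmooth definable functions, subgradient and heavy ball methods with prescribed vanishing steps have critical accumulation points \cite{DDKL,BoltePauwels,Le}. Bounded subgradient sequences converge for steps of order $1/n$ \cite{LaiSong}, and rates for the subgradient method are studied in \cite{Chzhen}. Another line of work bounds the cost of finding one approximately stationary point \cite{Zhang,DDLPY,KongLewis}. Very fast local rates are known under additional hypotheses: sharpness together with knowledge of the minimal value \cite{Charisopoulos}, or quadratic growth together with a smooth substructure \cite{DavisJiang}. For smooth functions, acceleration extends to star-convex and related classes \cite{Hinder}, and a Lipschitz Hessian improves the cost of finding a small gradient \cite{Carmon}.

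The \textbf{aim of this paper is to obtain the exponents \eqref{convexrates} without convexity, with a single Lyapunov-controlled optimizer that needs no tuning}. We work in the following setting, whose vocabulary is recalled in Appendix \ref{background}.

\begin{assumption}
The function $\R:\Rb^N\to\Rb$ is locally Lipschitz. The oracle returns $\R(\theta)$ and some $g(\theta)\in D(\theta)$. The map $D$ is locally bounded, has a closed graph and nonempty convex values, and is \emph{conservative} for $\R$: along any absolutely continuous curve $z$, for almost every $t$,
\begin{equation}\label{chain}
(\R\circ z)'(t)=\ip{g}{z'(t)}\quad\text{for all }g\in D(z(t)).
\end{equation}
Over each closed ball, the graphs of $\R$ and $D$ are definable in a fixed polynomially bounded o-minimal structure. A point $\theta$ is \emph{critical} if $0\in D(\theta)$.
\end{assumption}

This holds for every locally Lipschitz subanalytic function with its Clarke subdifferential \cite{DDKL}. It also holds for networks and losses built from ReLU, maxima and analytic functions, with a field $D$ that contains the output of backpropagation \cite{BoltePauwels}.

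Our optimizer tests the energy along a whole run of Momentum. A \textbf{flight} from $\theta$ with time step $\eta$ is the frictionless trajectory released at rest:
\begin{equation}\label{flight}
x_0=\theta,\quad v_0=0,\qquad v_{k+1}=v_k-\eta g(x_k),\qquad x_{k+1}=x_k+\eta v_{k+1}.
\end{equation}
Write $g_k=g(x_k)$, $V_k=V(x_k,v_k)$ and $M_k=\max_{l\le k}\|v_l\|$. We call the index $k$ \textbf{admissible} if the energy created by the scheme is at most a fraction of the peak kinetic energy:
\begin{equation}\label{test}
\max_{l\le k}V_l-V_0\le\frac{1-\lambda}{2}M_k^2 .
\end{equation}
The index $0$ is always admissible. For $k=1$, \eqref{test} is the Armijo rule with constant $\lambda/2$ for the GD step $\eta^2$.

The right number of steps in a flight is unknown, so we use all powers of two. A flight of \emph{level} $j\ge0$ makes at most $2^j$ steps. Each level remembers its own time step $\eta_j$ and updates it by the factors $f_1,f_2$, as in the algorithm LCM of \cite{BPT}. The flights of level $j$ are given the \emph{dates} $w_j,2w_j,3w_j,\dots$, where $w_j=(j+1)^22^j$. They are executed one at a time in order of date, the lower level going first in case of a tie. This defines Algorithm \ref{algo}, which stores a fixed number of vectors and a few scalars per level.

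\begin{algorithm}[ht]
\caption{Lyapunov Control by Flights (LCF)}\label{algo}
\begin{algorithmic}
\REQUIRE $\theta_0\in\Rb^N$, $\lambda\in\,]0,1[$, $f_1>1$, $f_2>1$, $\eta_{\max}>0$, $\rho>0$.
\STATE Every level $j$ starts with $\eta_j=\eta_{\max}$ and has the radius $\rho_j=\rho/(j+1)^2$.
\FOR{$i=0,1,2,\dots$}
\STATE Let $j$ be the level of the next flight.
\STATE Run \eqref{flight} from $\theta_i$ with $\eta=\eta_j$, up to the first $m$ such that $m=2^j$ or $\|x_m-\theta_i\|>\rho_j$.
\STATE Let $k^*$ be the largest admissible index in $\{0,\dots,m\}$.
\STATE Let $\theta_{i+1}$ be the first point of least value among $x_0,\dots,x_{k^*}$.
\IF{$k^*=m$}
\STATE $\eta_j\leftarrow\min(f_2\eta_j,\eta_{\max})$ \quad(the flight \emph{succeeds})
\ELSE
\STATE $\eta_j\leftarrow\eta_j/f_1$ \quad(the flight \emph{fails})
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Two properties are immediate. Applying \eqref{test} at an index where the speed equals $M_{k^*}$ gives the dissipation inequality
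\begin{equation}\label{descent}
\R(\theta_{i+1})-\R(\theta_i)\le-\frac\lambda2M_{k^*}^2 .
\end{equation}
Also, the flights of date at most $\tau$ use at most $1+\sum_j2^j\tau/w_j\le1+2\tau$ oracle calls. Frictionless dynamics with velocity resets have been used for smooth optimization in \cite{Teel,Scagliotti}. Sharing the work among geometric scales is an idea found in \cite{Luby,Renegar}.

We prove that, unless $\|\theta_i\|\to\infty$, the iterates converge to a critical point $\theta^*$. The table gives upper bounds on the number of oracle calls needed to get $\R(\theta_i)-\R(\theta^*)\le\epsilon$. The symbol $\tilde O$ hides powers of $\log(1/\epsilon)$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Limit $\theta^*$ & Lipschitz $\R$ & Lipschitz Hessian near $\theta^*$\\
\midrule
any critical point & $o(\epsilon^{-2})$ & $o(\epsilon^{-1/2})$\\
strict minimizer, growth of order $p$ & $\tilde O(\epsilon^{-2(1-1/p)})$ & $\tilde O(\epsilon^{-(1/2-1/p)})$\\
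$p=1$, or $\R$ piecewise affine (Clarke oracle) & $O(\log(1/\epsilon))$ & \\
\bottomrule
\end{tabular}
\end{center}
To our knowledge, these are the first such rates for the whole class of subanalytic Lipschitz functions. They are asymptotic, and the limit need not be a minimizer. The constants depend on the function, the dimension and the run, so we claim no optimality in a fixed dimension. In the smooth case, for instance, one could build Hessians by finite differences and use cubic regularization \cite{Zhou}. In the nonsmooth case, dimension-free deterministic guarantees are known to be impossible for general Lipschitz functions \cite{Jordan}.

Section \ref{selection} constructs the vector field that replaces convexity. Section \ref{stability} uses it to bound the length of the trajectory and to prove stability. Section \ref{convergence} shows that flights almost conserve energy despite the kinks, and deduces convergence and the rates.

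\section{The difficulty of the missing convexity}\label{selection}

Convex proofs rest on the inequality $\ip{g}{z-\theta^*}\ge\R(z)-\R(\theta^*)$. In our class, the left-hand side can be negative arbitrarily close to a strict minimizer (Example \ref{valley}). We shall need only three properties of the field $z-\theta^*$: it points uphill, it is small, and it is Lipschitz.

\begin{definition}\label{exponent}
A number $\alpha\in\,]0,1]$ is a \emph{selection exponent} at $\theta^*$ if there are a neighborhood $U$ of $\theta^*$ and constants $A,\Lambda\ge1$, $\bar E>0$ with the following property. For every $E\in\,]0,\bar E]$, the band
\[
S_E=\{z\in U:\ E/2\le\R(z)-\R(\theta^*)\le2E\}
\]
carries a $\Lambda$-Lipschitz map $X:S_E\to\Rb^N$ such that
\[
\|X(z)\|\le AE^\alpha\quad\text{and}\quad\ip{g}{X(z)}\ge E\qquad\text{for all }z\in S_E,\ g\in D(z).
\]
\end{definition}

Any smaller positive number is then also a selection exponent. Without the Lipschitz condition, the definition would reduce to the \L ojasiewicz inequality $\|g\|\ge E^{1-\alpha}/A$ on $S_E$. The essential requirement is that \textbf{$\Lambda$ does not depend on $E$}, although $D$ is discontinuous.

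\begin{theorem}[Lipschitz Selection Theorem]\label{selectiontheorem}
Every point $\theta^*$ has a selection exponent, with a constant $\Lambda$ that depends only on $N$. Moreover:
\begin{enumerate}
\item[(a)] if $\R(z)-\R(\theta^*)\ge c\|z-\theta^*\|^p$ near $\theta^*$, with $c>0$ and $p\ge1$, then $1/p$ is a selection exponent;
\item[(b)] if $\R$ is piecewise affine, with finitely many polyhedral pieces, and $D$ is its Clarke subdifferential, then $1$ is a selection exponent.
\end{enumerate}
\end{theorem}

The constraints on $X(z)$ define a compact convex set, so we are looking for a selection of a set-valued map. The selection theorem used in \cite{BPT} gives only continuity. We use the finiteness principle of Fefferman and Shvartsman (Theorem \ref{FS}), which reduces the Lipschitz problem to subsets of $2^N$ points. The worst such subset moves along definable curves as $E$ varies, and the velocities of these curves provide the selection. For a single point, this last step is the classical way of proving \L ojasiewicz inequalities \cite{Kurdyka}. For several points we need to compare the velocities.

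\begin{lemma}\label{germs}
Let $d:\,]0,\bar E[\,\to\Rb^N$ be bounded and definable. As $E\to0$:
\begin{enumerate}
\item[(i)] if $\|d\|=o(E)$, then $d'\to0$;
\item[(ii)] otherwise $\liminf\|d\|/E>0$ and $E\|d'\|\le(1+o(1))\|d\|$;
\item[(iii)] if $\|d\|=O(E^\alpha)$, then $E\|d'\|=O(E^\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near $0$, every definable real function is $\mathcal C^1$ and monotone, and so has a limit in $[-\infty,\infty]$. Thus (i) is l'H\^opital's rule for each coordinate.

In case (ii), the limit of $\|d\|/E$ is positive, so $cE\le\|d\|\le C$ near $0$. Write $d=\varrho\omega$ with $\varrho=\|d\|$. Each coordinate of $E\omega'$ has a limit. This limit is zero, because $\omega$ is bounded and $1/E$ is not integrable. The limit of $E\varrho'/\varrho$ equals that of $\log\varrho/\log E$, which lies in $[0,1]$. The claim follows from $Ed'/\varrho=(E\varrho'/\varrho)\omega+E\omega'$.

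For (iii), let $h$ be a coordinate of $d$. Near $0$, $h'$ is monotone and of constant sign. Hence
\[
\tfrac E2|h'(E)|\le\max\bigl(|h(E)-h(E/2)|,\,|h(2E)-h(E)|\bigr)=O(E^\alpha).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{selectiontheorem}]
Assume $\R(\theta^*)=0$, let $U$ be a closed ball centered at $\theta^*$, and put $q=2^N$. By o-minimality, $S_E$ is either empty for all small $E$ or nonempty for all small $E$. Only the second case needs a proof.

For $\mathbf z=(z_1,\dots,z_q)\in S_E^q$, consider the constraints on $\xi_1,\dots,\xi_q\in\Rb^N$
\begin{equation}\label{finite}
\ip{g}{\xi_k}\ge E\quad\text{for all }g\in D(z_k),\qquad\|\xi_k-\xi_l\|\le5\|z_k-z_l\|\qquad(1\le k,l\le q).
\end{equation}
Let $\mu(E,\mathbf z)\in\,]0,\infty]$ be the minimum of $\max_k\|\xi_k\|$ under \eqref{finite}, with the value $\infty$ if there is no solution. Let $\mu(E)=\sup_{\mathbf z}\mu(E,\mathbf z)$. Definable choice gives definable curves $z_k(E)\in S_E$ such that
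\begin{equation}\label{worst}
\mu(E,\mathbf z(E))\ge\tfrac12\min(\mu(E),1).
\end{equation}
These curves are bounded. Since the structure is polynomially bounded, there is $\alpha\in\,]0,1]$ with $\|z_k(E)-z_k(0^+)\|=O(E^\alpha)$ for all $k$. By Lemma \ref{germs}(iii), $E\|z_k'\|=O(E^\alpha)$.

We now solve \eqref{finite} along these curves. Call $k$ and $l$ equivalent if $\|z_k-z_l\|=o(E)$, and let $\hat k$ be the least index equivalent to $k$. Set $\xi_k=4Ez'_{\hat k}(E)$. By Lemma \ref{germs}(i),
\[
\xi_k=4Ez_k'(E)+o(E).
\]
The set of $E$ where \eqref{chain} fails along $z_k$ is definable and of measure zero, hence finite. Since $E/2\le\R(z_k(E))\le2E$, l'H\^opital's rule shows that $(\R\circ z_k)'$ has a limit in $[1/2,2]$. As $D$ is bounded on $U$, we get, for small $E$ and all $g\in D(z_k(E))$,
\[
\ip{g}{\xi_k}=4E(\R\circ z_k)'(E)+o(E)\ge E .
\]
If $k$ and $l$ are equivalent, then $\xi_k=\xi_l$. If they are not, Lemma \ref{germs}(ii) gives
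\[
\|\xi_k-\xi_l\|\le4E\|z_k'-z_l'\|+o(E)\le(4+o(1))\|z_k-z_l\| .
\]
So \eqref{finite} holds for small $E$, and $\mu(E,\mathbf z(E))=O(E^\alpha)$. By \eqref{worst}, there is $A\ge1$ such that $\mu(E)\le AE^\alpha$ for small $E$.

Fix such an $E$. The sets
\[
T(z)=\{\xi:\ \|\xi\|\le AE^\alpha,\ \ip{g}{\xi}\ge E\text{ for all }g\in D(z)\},\qquad z\in S_E,
\]
are compact and convex. We have shown that they are nonempty and have a $5$-Lipschitz selection on every subset of at most $2^N$ points. Theorem \ref{FS} gives a selection $X$ on $S_E$ with Lipschitz constant $\Lambda=5\gamma_N$.

For (a), choose $U$ so that the growth condition holds on it. Then $\|z_k(E)-\theta^*\|\le(2E/c)^{1/p}$, and the argument works with $\alpha=1/p$.

For (b), take a cube for $U$, use the maximum norm in \eqref{finite} and in the definition of $\mu$, and replace $5$ by $5\sqrt N$. The map $D$ takes finitely many values. Each is a polytope and is taken on a semilinear set. All the conditions defining $\mu$ are therefore semilinear, and the curves $z_k$ can be chosen semilinear. They are then affine near $0$, so $\xi_k=O(E)$. Equivalence of norms and Theorem \ref{FS} finish the proof as before.
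\end{proof}

\begin{remark}
At a strict local minimizer, the \L ojasiewicz inequality with exponent $\alpha$ implies growth of order $1/\alpha$; see \cite{BDLM}. By (a), the two notions of exponent agree there. We do not claim that they agree at every critical point.
\end{remark}

\begin{example}[Convex functions]
Let $\R$ be convex, let $D$ be its subdifferential, and let $\pi$ be the projection onto its set of minimizers. If $\R(z)-\min\R\ge c\|z-\pi(z)\|^{1/\alpha}$, the field $X(z)=2(z-\pi(z))$ shows that $\alpha$ is a selection exponent at each minimizer. This is the exponent in \eqref{convexrates}.
\end{example}

\begin{example}[A curved valley]\label{valley}
Let $\R(a,b)=|b-a^2|+a^4$. At $z=(a,a^2)$, the subgradient $g=(4a^3-2a,1)$ satisfies $\ip{g}{z}=4a^4-a^2<0$ for small $a\ne0$. So $\R$ is not star-convex on any neighborhood of its minimizer. The field $X(a,b)=(a,2b)$ follows the valley and satisfies $\ip{g}{X}\ge2\R$ for every Clarke subgradient. It gives $\alpha=1/4$.
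\end{example}

\section{The local stability}\label{stability}

Fix a point $\theta^*$ and a selection exponent $\alpha$ at $\theta^*$. After shrinking $U$ and $\bar E$, we may assume that
\[
U=\bar B(\theta^*,3r),\qquad A\bar E^\alpha\le r,\qquad\bar E\le1/e .
\]
The \emph{gap} of $\theta$ is $\R(\theta)-\R(\theta^*)$, and $E_i$ denotes the gap of $\theta_i$. A flight is \emph{local} if it starts in $\bar B(\theta^*,2r)$ with a gap in $]0,\bar E]$. From now on, $C$ denotes constants that do not depend on the flight, its level or its time step.

\subsection{A flight cannot remain slow for long}

We test the equation of motion against the field $X$. This is a discrete form of the virial identity of mechanics, and it holds for every time step.

\begin{lemma}\label{slow}
Consider a local flight from $\theta$ with gap $E$. Suppose that $M_k^2\le E/(2\Lambda)$ and that $|\R(x_l)-\R(\theta)|\le E/2$ for all $l\le k$. Then
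\[
k\eta\le2AE^{\alpha-1}M_k,\qquad\max_{l\le k}\|x_l-\theta\|\le2AE^{\alpha-1}M_k^2\le AE^\alpha .
\]
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Let $1\le l\le k$ and suppose that $x_0,\dots,x_{l-1}\in S_E$, which is true for $l=1$. Since $\eta g_s=v_s-v_{s+1}$ and $v_0=0$, summation by parts gives
\begin{align*}
l\eta E\le\sum_{s=0}^{l-1}\eta\ip{g_s}{X(x_s)}
&=-\ip{v_l}{X(x_{l-1})}+\sum_{s=1}^{l-1}\ip{v_s}{X(x_s)-X(x_{s-1})}\\
&\le AE^\alpha M_k+\Lambda l\eta M_k^2 .
\end{align*}
The last term is at most $l\eta E/2$, so $l\eta\le2AE^{\alpha-1}M_k$. Therefore
\[
\|x_l-\theta\|\le l\eta M_k\le2AE^{\alpha-1}M_k^2\le AE^\alpha\le r .
\]
Thus $x_l\in S_E$, and the induction continues.
\end{proof}

Put $\kappa=\lambda/(4\Lambda)$. We call a local flight \textbf{productive} if it changes the gap from $E$ to $E^+\le(1-\kappa)E$.

\begin{lemma}\label{unproductive}
If a local flight is not productive, Lemma \ref{slow} applies with $k=k^*$.
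\end{lemma}

\begin{proof}
By \eqref{descent}, $M_{k^*}^2\le2(E-E^+)/\lambda\le E/(2\Lambda)$. Let $l\le k^*$. The choice of the next iterate gives $\R(x_l)-\R(\theta)\ge-\kappa E\ge-E/4$. The test \eqref{test} gives $\R(x_l)-\R(\theta)\le M_{k^*}^2/2\le E/4$.
\end{proof}

\subsection{Length of the trajectory and stability of global minimizers}

\begin{proposition}\label{length}
Suppose that $E_i\ge0$ for all $i$. If $\|\theta_{i_0}-\theta^*\|\le r$ and $E_{i_0}$ is small enough, then
\[
\sum_{i\ge i_0}\|\theta_{i+1}-\theta_i\|\le\frac{C}{\log(1/E_{i_0})},
\]
where the right-hand side is $0$ if $E_{i_0}=0$. Neither $C$ nor the smallness threshold depends on the run.
\end{proposition}

\begin{proof}
An iterate with zero gap never moves again, so we consider positive gaps only. For a local flight that is not productive, Lemma \ref{unproductive}, \eqref{descent} and the concavity of $E^\alpha$ give
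\[
\|\theta_{i+1}-\theta_i\|\le\frac{4A}{\lambda}E_i^{\alpha-1}(E_i-E_{i+1})\le\frac{4A}{\lambda\alpha}\bigl(E_i^\alpha-E_{i+1}^\alpha\bigr).
\]
These flights contribute at most $CE_{i_0}^\alpha$ in total.

For a productive flight of level $j$, we have $M_{k^*}^2\le2E_i/\lambda$ because $E_{i+1}\ge0$. The two stopping rules of the flight give
\[
\|\theta_{i+1}-\theta_i\|\le\min\bigl(2^j\eta_{\max}M_{k^*},\ \rho_j+\eta_{\max}M_{k^*}\bigr).
\]
Use the first bound if $2^j\le E_i^{-1/4}$, and the second otherwise. In both cases the displacement is at most $C/\log^2(1/E_i)$. Each productive flight increases $\log(1/E_i)$ by at least $\kappa$. So these flights contribute at most
\[
C\sum_{s\ge0}\bigl(\log(1/E_{i_0})+s\kappa\bigr)^{-2}\le\frac{C}{\log(1/E_{i_0})}.
\]
This proves the bound as long as the flights are local. For small $E_{i_0}$ the bound is at most $r$, so by induction the iterates stay in $\bar B(\theta^*,2r)$.
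\end{proof}

\begin{theorem}[Stability Theorem]
Every global minimizer $\theta^*$, isolated or not, is stable for LCF:
\[
\forall\epsilon>0,\ \exists\delta>0,\quad\|\theta_0-\theta^*\|<\delta\implies\forall i\ge0,\ \|\theta_i-\theta^*\|<\epsilon .
\]
\end{theorem}

\begin{proof}
All gaps are nonnegative, and $E_0\to0$ as $\theta_0\to\theta^*$. Apply Proposition \ref{length} with $i_0=0$.
\end{proof}

\section{Global convergence of LCF}\label{convergence}

Finite length does not exclude the jamming described in the introduction. To exclude it, we must show that flights succeed with time steps that are not too small.

\subsection{The energy along a nonsmooth flight}

A step across a kink can create an energy of order $\eta\|v\|$. If this happened at every step, reducing $\eta$ would not improve the conservation of energy over a given time. The following estimate, proved in Appendix \ref{variationproof}, rules this out when the velocity changes gradually. The velocity of a flight changes by $O(\eta)$ per step, whereas that of GD jumps at each kink.

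\begin{proposition}[Variation bound]\label{variation}
For each closed ball $B$ there is a constant $C_B$ with the following property. Let $z:[a,b]\to B$ be absolutely continuous, with $z'=u$ almost everywhere, where $u:[a,b]\to\Rb^N$ has finite total variation $\operatorname{Var}u$. Let $t_1<\dots<t_n$ in $[a,b]$, let $\zeta_k\in D(z(t_k))$, and put $p_k=\ip{\zeta_k}{u(t_k)}$. Then
\[
\sum_{k<n}|p_{k+1}-p_k|\le C_B\bigl(\sup\|u\|+\operatorname{Var}u\cdot\log n\bigr).
\]
\end{proposition}

\begin{lemma}\label{energy}
There are $C_1,c_0>0$ such that every flight of level $j$ starting in $\bar B(\theta^*,2r)$ satisfies
\[
\max_{k\le m}|V_k-V_0|\le C_1(\sigma M_m+\sigma^2),\qquad\text{where }\sigma=\eta\sqrt{(j+1)2^j},
\]
and succeeds if $\sigma\le c_0M_m$.
\end{lemma}

\begin{proof}
The points $x_0,\dots,x_{m-1}$ lie within $\rho$ of $x_0$, and $\|x_m-x_{m-1}\|\le2\rho+\eta_{\max}^2\|g_{m-1}\|$. So all these flights lie in one ball $B$. Let $G$ bound $D$ on $B$. Expanding \eqref{flight} gives
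\[
V_{k+1}-V_k=e_k-\tfrac12\eta^2\|g_k\|^2,\qquad e_k=\R(x_{k+1})-\R(x_k)-\eta\ip{g_k}{v_{k+1}} .
\]
Let $z$ be the polygonal path with $z(k\eta)=x_k$. Its velocity is $u=v_{k+1}$ on $[k\eta,(k+1)\eta[$, and we set $u(m\eta)=v_m$. Then $\sup\|u\|=M_m$ and $\operatorname{Var}u\le m\eta G$.

By \eqref{chain}, there are a time $\tilde t_k\in\,]k\eta,(k+1)\eta[$ and a vector $\tilde g_k\in D(z(\tilde t_k))$ such that $|e_k|\le\eta|\ip{\tilde g_k-g_k}{v_{k+1}}|$. Proposition \ref{variation}, applied to the $2m$ times $k\eta$ and $\tilde t_k$, yields
\[
\sum_{k<m}|e_k|\le C_B\,\eta\bigl(M_m+m\eta G\log(2m)\bigr).
\]
The first claim follows, since $m\le2^j$, $\log(2m)\le j+1$ and $\eta\le\sigma$. For the second, choose $c_0\le1$ with $2C_1c_0\le(1-\lambda)/2$.
\end{proof}

\begin{theorem}[Convergence Theorem]\label{cv}
For every initial point and every choice of hyperparameters, either $\|\theta_i\|\to\infty$, or $\sum_i\|\theta_{i+1}-\theta_i\|<\infty$ and $(\theta_i)$ converges to a critical point. The second case occurs whenever $\R$ is coercive.
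\end{theorem}

\begin{proof}
Suppose that $(\theta_i)$ has an accumulation point $\theta^*$. By \eqref{descent}, this is the case when $\R$ is coercive. Then $\R(\theta_i)$ decreases to $\R(\theta^*)$. Theorem \ref{selectiontheorem} and Proposition \ref{length} give finite length, so $\theta_i\to\theta^*$.

Assume that $0\notin D(\theta^*)$. By separation and upper semicontinuity, there is a vector $d$ such that $\ip{g}{d}\ge1$ for all $g\in D(z)$ and all $z$ in a neighborhood of $\theta^*$. Fix a level $j$ with $\|d\|\sqrt{(j+1)2^{-j}}\le c_0$. There is $\eta^*>0$ such that, for large $i$, a flight of level $j$ from $\theta_i$ with $\eta\le\eta^*$ stays in this neighborhood and makes all its $2^j$ steps. For such a flight,
\[
M_m\|d\|\ge-\ip{v_m}{d}\ge2^j\eta .
\]
Hence $\sigma\le c_0M_m$, and the flight succeeds.

It follows that $\eta_j$ stays bounded away from $0$ during the run. Infinitely many flights of level $j$ must therefore succeed. For large $i$, each of them has $M_{k^*}\ge\|v_1\|\ge\eta_j/\|d\|$. By \eqref{descent}, this contradicts the convergence of $\R(\theta_i)$.
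\end{proof}

\subsection{The convergence rates}

We can now state the main result. We say that we are in the \emph{smooth case} if, on a neighborhood of $\theta^*$, $\R$ has a Lipschitz Hessian and $D=\{\nabla\R\}$.

\begin{theorem}[Convex rates without convexity]\label{rates}
Suppose that LCF, run with arbitrary hyperparameters, converges to $\theta^*$. Let $\alpha$ be any selection exponent at $\theta^*$. Let $\calls(\epsilon)$ be the number of oracle calls after which all iterates satisfy $\R(\theta_i)-\R(\theta^*)\le\epsilon$. Then, as $\epsilon\to0$,
\[
\calls(\epsilon)=
\begin{cases}
O\bigl(\epsilon^{-2(1-\alpha)}\log^4(1/\epsilon)\bigr)&\text{if }\alpha<1,\\
O\bigl(\log(1/\epsilon)\bigr)&\text{if }\alpha=1.
\end{cases}
\]
In the smooth case,
\[
\calls(\epsilon)=
\begin{cases}
O\bigl(\epsilon^{-(1/2-\alpha)}\log^3(1/\epsilon)\bigr)&\text{if }\alpha<1/2,\\
O\bigl(\log(1/\epsilon)\bigr)&\text{if }\alpha\ge1/2.
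\end{cases}
\]
In particular, the gap after $n$ oracle calls is always $o(n^{-1/2})$, and it is $o(n^{-2})$ in the smooth case.
\end{theorem}

Lemma \ref{slow} suggests that a flight becomes productive once its duration is of order $E^{\alpha-1/2}$. Accordingly, we define the reference time step
\[
\bar\eta_j(E)=4AE^{\alpha-1/2}\,2^{-j}.
\]
The next lemma shows that, at a high enough level, the test \eqref{test} accepts this step. When proving the smooth bounds, we replace $\alpha$ by $\min(\alpha,1/2)$.

\begin{lemma}\label{efficient}
There are $C_2$ and $i_0$ with the following property. Consider the flight executed from $\theta_i$, where $i\ge i_0$ and $E=E_i>0$. Suppose that its level $j$ satisfies $AE^\alpha\le\rho_j$ and
\begin{equation}\label{level}
2^j\ge C_2(j+1)E^{-2(1-\alpha)}\qquad\text{or, in the smooth case,}\qquad2^j\ge C_2E^{-(1/2-\alpha)} .
\end{equation}
Then $\bar\eta_j(E)\le\eta_{\max}$, and:
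\begin{enumerate}
\item[(i)] if the flight succeeds but is not productive, then $\eta\le\bar\eta_j(E)/2$;
\item[(ii)] if $\eta\le f_1\bar\eta_j(E)$, then the flight succeeds.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $i_0$ so large that the flight is local. Under either form of \eqref{level}, $\bar\eta_j(E)\le4A/C_2$, which is at most $\eta_{\max}$ for large $C_2$.

\emph{Proof of (i).} By Lemma \ref{unproductive}, Lemma \ref{slow} applies with $k=m$. It gives $\|x_m-\theta_i\|\le AE^\alpha\le\rho_j$, so $m=2^j$. It also gives $2^j\eta\le2AE^{\alpha-1}M_m\le2AE^{\alpha-1/2}$.

\emph{Proof of (ii) under the first condition in \eqref{level}.} The hypotheses give $\sigma\le4Af_1\sqrt{E/C_2}$. Suppose that the flight fails. By Lemma \ref{energy}, $M_m<\sigma/c_0$. For large $C_2$ we then have $M_m^2\le E/(2\Lambda)$ and
\[
|\R(x_l)-\R(\theta_i)|\le\tfrac12M_m^2+C_1(\sigma M_m+\sigma^2)\le E/2\qquad(l\le m).
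\]
So Lemma \ref{slow} applies with $k=m$. As before, $m=2^j$, and $2^j\eta\le2AE^{\alpha-1}\sigma/c_0$. By the definition of $\sigma$, this means that $2^j\le4A^2c_0^{-2}(j+1)E^{-2(1-\alpha)}$. For large $C_2$, this contradicts \eqref{level}.

\emph{Proof of (ii) in the smooth case.} Shrink $U$ so that the gradient and the Hessian are $L$-Lipschitz on $U$ and $D=\{\nabla\R\}$ there. Fix an integer $P\ge4/(1-\lambda)$. Since $\eta\le4Af_1/C_2$, a large $C_2$ ensures that $LP\eta^2\le(1-\lambda)/4$. We show by induction that every $k\le m$ is admissible.

By Theorem \ref{cv}, $\nabla\R(\theta_i)\to0$, so $x_1\in U$ for large $i_0$. Since $L\eta^2\le1$, the descent lemma gives $\R(x_1)\le\R(x_0)-\|v_1\|^2/2$. Thus $1$ is admissible.

Let $2\le k\le m$ and suppose that $k-1$ is admissible. By \eqref{descent} and $E_{i+1}\ge0$, we have $M_{k-1}^2\le M_{k^*}^2\le2E/\lambda$. Also $k\eta\le4Af_1E^{\alpha-1/2}$. The points $x_0,\dots,x_{k-1}$ therefore lie within $CE^\alpha$ of $\theta_i$, hence in $U$ for large $i_0$. The identity
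\[
v_k=2v_{k-1}-v_{k-2}-\eta(g_{k-1}-g_{k-2})
\]
gives $M_k\le4M_{k-1}$. Consequently $k\eta M_k\le CE^\alpha$, and $x_k\in U$ as well.

Consider the modified energy $H_l=V_l-\frac\eta2\ip{g_l}{v_l}$, a standard quantity for the leapfrog scheme. We have $H_0=V_0$ and
\[
H_{l+1}-H_l=\R(x_{l+1})-\R(x_l)-\tfrac12\ip{g_l+g_{l+1}}{x_{l+1}-x_l}.
\]
This is the error of the trapezoidal rule, which is at most $L(\eta M_k)^3/12$ for $l<k$. Hence
\begin{equation}\label{shadow}
V_l-V_0\le\tfrac\eta2\ip{g_l}{v_l}+CE^\alpha M_k^2\qquad(1\le l\le k).
\end{equation}
Let $s=\min(l,P)$. The vector $v_{l-s}-v_l=\eta(g_{l-s}+\dots+g_{l-1})$ differs from $s\eta g_l$ by at most $Ls^2\eta^2M_k$. Therefore
\[
\eta\ip{g_l}{v_l}\le\frac1s\ip{v_{l-s}-v_l}{v_l}+LP\eta^2M_k^2 .
\]
The first term on the right is nonpositive if $s=l$, and at most $M_k^2/P$ if $s=P$. So $\eta\ip{g_l}{v_l}\le(1-\lambda)M_k^2/2$. For large $i_0$ we have $CE^\alpha\le(1-\lambda)/4$, and \eqref{shadow} shows that $k$ is admissible.
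\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
Let $\tau(\epsilon)$ be the date of the first flight of index $i\ge i_0$ that ends with a gap at most $\epsilon$. Since $\calls(\epsilon)\le1+2\tau(\epsilon)$, it is enough to bound $\tau$.

Let $\epsilon<\epsilon'\le\bar E$. Let $j$ satisfy $A(\epsilon')^\alpha\le\rho_j$, and \eqref{level} with $E=\epsilon$. Then $j$ meets the hypotheses of Lemma \ref{efficient} for every gap in $[\epsilon,\epsilon']$. We claim that
\begin{equation}\label{recursion}
\tau(\epsilon)\le C\tau(\epsilon')+Cw_j\bigl(j+\log(1/\epsilon)\bigr).
\end{equation}
Consider the flights of level $j$ that come after the flight defining $\tau(\epsilon')$ and start with a gap greater than $\epsilon$. Let $b\le\tau(\epsilon')/w_j$ be the number of earlier flights of level $j$. We count three kinds of flights.

\emph{Productive flights.} There are at most $1+\kappa^{-1}\log(1/\epsilon)$ of them.

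\emph{Successes that are not productive.} Put $\Phi=\max\bigl(0,\log(\bar\eta_j(E)/\eta_j)\bigr)$, where $E$ is the current gap. Initially $\Phi\le b\log f_1$, since $\eta_j\ge\eta_{\max}f_1^{-b}$ and $\bar\eta_j(E)\le\eta_{\max}$. The gap is monotone, so its changes within $[\epsilon,\epsilon']$ increase $\Phi$ by at most $\frac12\log(1/\epsilon)$ in total. The update of $\eta_j$ never increases $\Phi$. This is clear after a success, and after a failure Lemma \ref{efficient}(ii) shows that the new step still exceeds $\bar\eta_j(E)$. By Lemma \ref{efficient}(i), the update after a success that is not productive lowers $\Phi$ by at least $\log\min(f_2,2)$. There are thus at most $C(b+\log(1/\epsilon))$ such flights.

\emph{Failures.} A failure divides $\eta_j$ by $f_1$, and a success multiplies it by at most $f_2$. Initially $\eta_j\le\eta_{\max}$. After any of the failures considered, $\eta_j>\bar\eta_j(E)\ge2^{-j}\sqrt\epsilon$. By the two previous counts, there are at most $C(b+j+\log(1/\epsilon))$ failures.

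Hence one of the first $C(b+j+\log(1/\epsilon))$ flights of level $j$ comes after the flight defining $\tau(\epsilon')$ and starts with a gap at most $\epsilon$. Its date bounds $\tau(\epsilon)$, which proves \eqref{recursion}.

Put $(a,\nu)=(2(1-\alpha),4)$ for the general bound and $(a,\nu)=(1/2-\alpha,3)$ for the smooth bound. If $a=0$, we can fix $j$ and then $\epsilon'$ independently of $\epsilon$, and \eqref{recursion} gives $\tau(\epsilon)=O(\log(1/\epsilon))$.

If $a>0$, take $\epsilon'=\sqrt\epsilon$ and the least $j$ that satisfies \eqref{level} with $E=\epsilon$. Then $j=O(\log(1/\epsilon))$, so $A\epsilon^{\alpha/2}\le\rho_j$ for small $\epsilon$. Now \eqref{recursion} reads
\[
\tau(\epsilon)\le C\tau(\sqrt\epsilon)+C\epsilon^{-a}\log^\nu(1/\epsilon).
\]
The function $h(\epsilon)=\tau(\epsilon)\epsilon^a/\log^\nu(1/\epsilon)$ therefore satisfies $h(\epsilon)\le\frac12h(\sqrt\epsilon)+C$ for small $\epsilon$. It is bounded on compact subsets of $]0,\bar E]$, hence on all of $]0,\bar E]$.

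The last assertion of the theorem follows because Theorem \ref{selectiontheorem} provides some $\alpha>0$.
\end{proof}

\begin{example}[Neural networks]
Let $\R$ be a nonnegative training loss of the kind described after the standing assumption, plus a weight decay term. Then $\R$ is coercive, and LCF converges to a critical point from every initialization. For ReLU networks of any depth, the loss approaches its limit at the rate $o(n^{-1/2})$. For analytic losses and activations, such as the square loss with tanh or GELU, the same algorithm has the rate $o(n^{-2})$, however degenerate the limit is.
\end{example}

\begin{example}[Growth conditions]
Suppose that the limit is a strict minimizer as in Theorem \ref{selectiontheorem}(a). For $p=2$, the gap is $\tilde O(n^{-1})$ and the distance to $\theta^*$ is $\tilde O(n^{-1/2})$, with no further regularity. For $p=1$, both converge linearly, although the minimal value is unknown. In the smooth case with $p>2$, the gap is $\tilde O(n^{-2p/(p-2)})$. On $\R(\theta)=|\theta|^p$, GD with a small constant step has the rate $n^{-p/(p-2)}$.
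\end{example}

\begin{example}[Piecewise affine functions]
Let $\R$ be coercive and piecewise affine, convex or not, and let the oracle return Clarke subgradients. By Theorem \ref{selectiontheorem}(b), the values converge linearly from every initial point. This includes the function of Section \ref{intro} on which the Armijo rule jams.
\end{example}

\section{Conclusion}

Applied to flights of Momentum, Lyapunov control gives convergence for any hyperparameters without differentiability. It also gives the convex exponents \eqref{convexrates} without convexity. Two geometric facts account for this. A subanalytic function admits uniformly Lipschitz uphill fields near each point, which force a flight to gain speed. Its derivative along a gradually turning path has almost bounded variation, so this speed corresponds to a real decrease of $\R$.

We leave three questions open.
\begin{itemize}
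\item Does Theorem \ref{rates} hold with the \L ojasiewicz exponent at non-isolated critical points?
\item Can $\Lambda$ be chosen independently of $N$? The dimension enters this constant only through Theorem \ref{FS}.
\item Is there a version of the test \eqref{test} for mini-batch oracles?
\end{itemize}

\appendix

\section{Selection theory and o-minimal structures}\label{background}

We use the following case of \cite[Theorem 1.1]{FS}.

\begin{theorem}[Fefferman--Shvartsman]\label{FS}
There is $\gamma_N\ge1$, depending only on $N$, with the following property. Let $T$ assign a nonempty compact convex subset of $\Rb^N$ to each point of a metric space $S$, and let $L>0$. If the restriction of $T$ to every subset of at most $2^N$ points has an $L$-Lipschitz selection, then $T$ has a $\gamma_NL$-Lipschitz selection on $S$.
\end{theorem}

An o-minimal structure on the real field is a collection of subsets of the spaces $\Rb^n$, called definable sets. It contains the semialgebraic sets and is stable under Boolean operations, products and projections, and its subsets of $\Rb$ are finite unions of points and intervals. It is polynomially bounded if each definable function $\Rb\to\Rb$ is bounded by a polynomial near $+\infty$. The globally subanalytic sets form such a structure, and every bounded subanalytic set belongs to it. We use the following facts \cite{vdD,vdDM}.
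\begin{itemize}
\item \emph{Monotonicity.} After removing finitely many points, a definable function of one variable is $\mathcal C^1$ and monotone on each remaining interval, and its derivative is definable. In a definable family, the number of removed points is uniformly bounded.
\item \emph{Definable choice.} A definable family of nonempty sets has a definable selection. This also holds for semilinear sets, that is, Boolean combinations of half-spaces. These are stable under projections, and semilinear functions are piecewise affine.
\item \emph{Power bounds.} In a polynomially bounded structure, a bounded definable curve satisfies $\|z(E)-z(0^+)\|=O(E^\alpha)$ for some $\alpha>0$.
\end{itemize}

\section{Proof of the variation bound}\label{variationproof}

Let $G$ bound $D$ on the ball $B$. By \eqref{chain}, $\R$ is $G$-Lipschitz on $B$. The path in Proposition \ref{variation} need not be definable, so we enclose pieces of it in thin cones, which form a definable family. For $x\in B$, $u\in\Rb^N$, $\delta\ge0$ and $t>0$, define the compact set
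\[
\Sigma(t)=\{(z,g):\ z\in B,\ \|z-x-tu\|\le\delta t,\ g\in D(z)\}.
\]
Since $B$ is convex, the set $J=\{t>0:\Sigma(t)\ne\emptyset\}$ is empty or is an interval with left endpoint $0$. For $t\in J$, let $Q^+(t)$ and $Q^-(t)$ be the maximum and the minimum of $\ip{g}{u}$ over $\Sigma(t)$.

\begin{lemma}\label{cone}
There is an integer $K$, independent of $(x,u,\delta)$, and for each $(x,u,\delta)$ a set of at most $K$ exceptional times, with the following property. If a compact interval $I\subset\,]0,\infty[$ meets $J$ and contains no exceptional time, then $I\subset J$, the function $Q^+$ is monotone on $I$, and
\[
Q^+(t)-Q^-(t)\le6(N+1)G\delta\qquad\text{whenever }[t/2,2t]\subset I .
\]
\end{lemma}

\begin{proof}
Choose $(z^\pm(t),g^\pm(t))\in\Sigma(t)$ attaining $Q^\pm(t)$, definably in $(x,u,\delta,t)$. By uniform monotonicity, we can remove at most $K$ times, including $\sup J$ if it is finite, so that the following holds on each remaining interval of $J$. The curves $z^\pm$ are $\mathcal C^1$, and $Q^+$, $Q^+-Q^-$ and all coordinates of $z^\pm(t)-x-tu$ are monotone.

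Let $[s,2s]$ lie in such an interval. By \eqref{chain}, almost everywhere on $[s,2s]$,
\[
Q^+-Q^-=\bigl(\R(z^+)-\R(z^-)\bigr)'-\ip{g^+}{(z^+)'-u}+\ip{g^-}{(z^-)'-u}.
\]
Since $|\R(z^+(t))-\R(z^-(t))|\le2G\delta t$, the first term has integral at most $6G\delta s$. Each coordinate of $z^\pm(t)-x-tu$ is monotone and bounded in absolute value by $\delta t$, so its variation on $[s,2s]$ is at most $3\delta s$. Each of the other two terms thus has integral at most $3NG\delta s$. The mean of $Q^+-Q^-$ on $[s,2s]$ is therefore at most $6(N+1)G\delta$.

A monotone function at $t$ is bounded by the larger of its means on $[t/2,t]$ and $[t,2t]$. This gives the claim.
\end{proof}

We next place the vertex of the cone so as to avoid the exceptional times. For a compact interval $I$ and $c\notin I$, put
\[
I^c=\Bigl[\tfrac12\min_{t\in I}|t-c|,\ 2\max_{t\in I}|t-c|\Bigr].
\]

\begin{lemma}\label{scales}
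Given $12^{2K+2}$ disjoint compact intervals, there are a point $c$ in one of them, and $K+1$ others on the same side of $c$, whose sets $I^c$ are pairwise disjoint.
\end{lemma}

\begin{proof}
Let $\mathcal F_0$ be the given family. For $s=0,\dots,2K$, divide the space between the first and the last interval of $\mathcal F_s$ into ten equal parts, of length $d_s$. At most nine intervals contain a division point. So one part contains at least $(|\mathcal F_s|-11)/10\ge|\mathcal F_s|/12$ intervals, where we use $|\mathcal F_s|\ge144$. These intervals form $\mathcal F_{s+1}$. The first or the last interval of $\mathcal F_s$ lies at distance at least $5d_s$ from this part; call it $I_s$.

Take $c$ in an interval of $\mathcal F_{2K+1}$. Then $I_s$ is at distance at least $5d_s$ from $c$, while every $I_{s'}$ with $s'>s$ lies within $d_s$ of $c$. The $2K+1$ sets $I_s^c$ are therefore disjoint. At least $K+1$ of the intervals $I_s$ lie on the same side of $c$.
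\end{proof}

Call a finite sequence a \emph{zigzag} if its increments are nonzero and alternate in sign. Put $n_0=3\cdot12^{2K+2}$.

\begin{lemma}\label{zigzag}
In the setting of Proposition \ref{variation}, suppose that $p_1,\dots,p_{n_0}$ is a zigzag and that $u$ has variation at most $\delta$ on $[t_1,t_{n_0}]$. Then some increment has absolute value at most $(6N+8)G\delta$.
\end{lemma}

\begin{proof}
Suppose not. Put $\bar u=u(t_1)$, $\bar p_k=\ip{\zeta_k}{\bar u}$ and $\omega=6(N+1)G\delta$. Since $|\bar p_k-p_k|\le G\delta$, the sequence $(\bar p_k)$ is a zigzag whose increments all exceed $\omega$ in absolute value.

Apply Lemma \ref{scales} to the intervals $[t_{3l-2},t_{3l}]$. We may assume that the $K+1$ selected intervals lie to the right of $c$: otherwise we reverse time, which changes the signs of $\bar u$ and of the $\bar p_k$. Consider the cone with parameters $(z(c),\bar u,\delta)$. For $t_k>c$ we have $(z(t_k),\zeta_k)\in\Sigma(t_k-c)$.

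One of the $K+1$ disjoint sets $I^c$ contains no exceptional time. For the three indices $k$ of the corresponding interval, Lemma \ref{cone} gives
\[
Q^+(t_k-c)-\omega\le\bar p_k\le Q^+(t_k-c),
\]
with $Q^+$ monotone. So the two increments are both at least $-\omega$, or both at most $\omega$. This is a contradiction, since one is greater than $\omega$ and the other is less than $-\omega$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{variation}]
We delete the terms of $(p_k)$ one at a time and follow the sum of the absolute increments. Suppose that $s\ge n_0$ terms remain.

If they do not form a zigzag, some interior term lies between its two neighbors. Deleting it leaves the sum unchanged.

If they form a zigzag, take $\lfloor s/n_0\rfloor$ disjoint blocks of $n_0$ consecutive terms. On the time span of one block, $u$ has variation at most $2n_0\operatorname{Var}u/s$. By Lemma \ref{zigzag}, some increment has absolute value at most $2n_0(6N+8)G\operatorname{Var}u/s$. Deleting one of its endpoints lowers the sum by at most twice this amount, by the triangle inequality.

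When fewer than $n_0$ terms remain, the sum is at most $2n_0G\sup\|u\|$. Hence
\[
\sum_{k<n}|p_{k+1}-p_k|\le2n_0G\sup\|u\|+4n_0(6N+8)G\operatorname{Var}u\sum_{s=2}^n\frac1s ,
\]
and the last sum is at most $\log n$.
\end{proof}

\end{document}
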